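# Learning Minimum-Energy Controls of Generic Sparse Networks from Few Endpoint Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many experiments are needed to learn all minimum-energy controls of a sparse linear network, when each experiment records only its input, initial state and final state. We consider exact data, generic weights and experiments, a self-loop at every node, and inputs acting on distinct nodes. One-step data require at least as many experiments as the largest in-degree. We show that long horizons can remove this dependence on hubs. For a strongly connected, fully actuated network with $n$ nodes and $p$ weights, $\lceil p/n\rceil+1$ experiments with horizons at least $n$ suffice, and fewer than $p/n$ do not. For any set of driver nodes, $O(a^3)$ experiments with horizons $1$ and $n$ suffice if the links are bidirectional, with unrelated weights in the two directions, and every $k$ nodes span at most $ak$ links. For trees and planar networks this is an absolute constant. In both cases the network is the unique sparsest model consistent with the data, but we give no efficient way to find it. When the graph is known and its hubs have enough private neighbors, we give closed-form expressions based on horizons $1,2,4,\dots$. On power-law random graphs they use $O(\log n)$ experiments with high probability, whereas one-step data require a power of $n$.

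## I. Introduction

Large networks are a main motivation for data-driven control, because their weights are rarely known and their full state is costly to measure. Baggio and Pasqualetti [1] showed that minimum-energy controls can be computed from experiments of different lengths in which the state is measured only at the two endpoints. With $n$ states and $m$ inputs, their expressions need $n+mT$ experiments for each horizon $T$ that they use. This count grows with the network and is smallest for one-step data.

Sparsity helps only in part. A one-step experiment gives one equation for each row of the network matrix, so a node with $d$ incoming links forces $d$ experiments. For a star, $d=n$.

In this paper we show that, for broad classes of sparse networks, longer experiments are far more informative. The past values of a hub leave traces in other nodes, so a single final state can carry many equations about the hub. The number of experiments is then governed by the density of the network, and not by its size or its largest degree.

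**Related work.** Data-driven minimum-energy control was developed in [1], [2], [3], without using the sparsity of the system matrices. Data informativity [4] has been extended to structural priors in [5], and [6] gives excitation conditions for network reconstruction. These three works use consecutive states or whole trajectories.

Our problem is also close to the recovery of a matrix with known sparsity pattern from matrix-vector products. With products by $A$ alone, the cost is the largest number of nonzero entries in a row; see [7]. Musco and Ramesh [8] show that it drops to the order of the degeneracy of the pattern, a measure of density, when products by $A^\top$ are also available. Experiments on a network with nonsymmetric weights do not provide these products. We are not aware of earlier results that remove the dependence on the largest degree through forward experiments alone.

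Several of our tools are borrowed. Dimension counting for generic experiments is in the spirit of Sontag [9], and Jacobian rank certificates are used for partially observed trajectories in [10]. The view of a network state as a memory of past signals appears in [11]. We also use an argument of Flanders [12], and matrices of the Loewner type familiar from rational interpolation [13].

**Contribution.** We prove three results for exact data and generic weights and experiments, in the model of Section II. First, for strongly connected, fully actuated networks and horizons at least $n$, we find the minimum number of experiments to within one. Second, for bidirectional networks with arbitrary drivers and suitable horizons, we bound this number in terms of the densest subgraph only. We also show that neither the dependence on the densest subgraph nor bidirectionality can simply be dropped. Third, for known graphs whose hubs have enough private neighbors, we compute the controls by linear algebra. What we save is state measurements: the total duration of the experiments must still be at least the largest in-degree.

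**Organization.** Section II presents the setting and two lower bounds. Sections III and IV treat full actuation and arbitrary drivers, respectively. Section V gives the closed-form expressions, and Section VI concludes.

**Notation.** We write $M^\top$, $M^\dagger$, $\operatorname{Ker}M$ and $\operatorname{Im}M$ for the transpose, pseudoinverse, kernel and image of $M$, and $M_{I,J}$ for a submatrix. The $v$-th canonical vector is $e_v$, and $E_H$ has columns $e_v$, $v\in H$. For a subspace $\mathcal C$, we let $\mathcal C|_R$ be its projection on the coordinates in $R$.

## II. Network dynamics and available data

Let $G=(V,E)$ be a directed graph on $V=\{1,\dots,n\}$, $n\ge2$, with a self-loop at every node. Let $d$ be its largest in-degree, loops included. Let $\mathcal A$ be the space of real matrices with $A_{vw}=0$ unless $w\to v$ is an arc. The dynamics are

$$x(t+1)=Ax(t)+Bu(t),\qquad A\in\mathcal A,\quad B=[\,b_1e_{v_1}\ \cdots\ b_me_{v_m}], \tag{1}$$

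where $v_1,\dots,v_m$ are $m\ge1$ distinct *drivers*. The unknown pair $\theta=(A,B)$ lies in a linear space $\Theta$ of dimension $p=|E|+m$. If $G$ is strongly connected, almost every $\theta$ is controllable [14].

Let $C_T=[B\ AB\ \cdots\ A^{T-1}B]$. Whenever $x_{\rm f}$ is reachable from $x_0$ in $T$ steps, the input of least norm that does so is

$$u_T^*=C_T^\dagger(x_{\rm f}-A^Tx_0), \tag{2}$$

with its samples listed in reverse time order.

A dataset consists of $N$ experiments. Experiment $i$ has a horizon $T_i$, an initial state $x_i(0)$ and an input sequence. These are recorded together with $x_i(T_i)$. For fixed horizons, a property holds *generically* if it fails only on a Lebesgue null set of weights, initial states and inputs.

We say that the dataset *determines the network* if $(A,B)$ is the only pair in $\mathbb R^{n\times n}\times\mathbb R^{n\times m}$ with at most $p$ nonzero entries that reproduces it. The sparsest consistent pair then gives all controls (2), with no knowledge of the graph, the drivers or $p$. We say that the dataset is *ambiguous* if another pair in $\Theta$ reproduces it.

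For a controllable network, an ambiguous dataset does not determine all minimum-energy controls. Indeed, $C_T=[B\ \ AC_{T-1}]$ contains $C_{T-1}$, so

$$\operatorname{rank}C_{T-1}=n\quad\Longrightarrow\quad C_T\text{ determines }(A,B). \tag{3}$$

The controls with $T=n+1$ and $x_0=0$ determine $C_{n+1}^\dagger$, and hence $(A,B)$.

**Proposition II.1 (Lower bounds).**

1. Every dataset with $\sum_iT_i<d$ is ambiguous, even if all intermediate states are recorded.
2. Any $N<p/n$ fixed experiments give an ambiguous dataset for almost every $\theta$.

*Proof.* For the first claim, let $v$ have in-degree $d$. Some $\delta\ne0$ supported on the in-neighbors of $v$ is orthogonal to all $x_i(t)$ with $t<T_i$. The pair $(A+e_v\delta^\top,B)$ generates the same trajectories.

For the second, the polynomial map from $\theta$ to the final states has rank at most $nN<p$. Its rank is locally constant outside a null set, and there its fibers have positive dimension. ∎

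**Example 1 (A hub feeding a delay line).** Let

$$x_1(t+1)=\sum_{j=1}^nc_jx_j(t)+u(t),\qquad x_{j+1}(t+1)=x_j(t),$$

where only the $c_j$ are unknown. One-step data require $n$ experiments. Consider instead one experiment with $x(0)=e_1$, zero input and horizon $n$. It returns $x(n)=(h_n,\dots,h_1)$, where $h_t=x_1(t)$. With $h(z)=1+\sum_{t=1}^nh_tz^t$ and $c(z)=\sum_jc_jz^j$, we have $c=1-1/h$ modulo $z^{n+1}$.

Here the gain is also robust. An error $e$ in the final state changes $c$ by $(1-c)^2e/(1+(1-c)e)$. If $\|c\|_1\le1/2$ and $\|e\|_1\le1/3$, this change has $\ell_1$ norm at most $4.5\|e\|_1$. □

## III. Number of experiments for fully actuated networks

We use three standard facts from real and complex algebraic geometry [15], [16].

- **(F1)** Semialgebraic maps do not increase dimension. If a semialgebraic map $X\to Y$ has fibers of dimension at most $k$, then $\dim X\le\dim Y+k$. A discrete semialgebraic set is finite, and one with empty interior is null.
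- **(F2)** A real polynomial map sends the set where its differential has rank less than $p$ to a semialgebraic set of dimension less than $p$.
- **(F3)** Let $Z_s\subseteq\mathbb C^q$ be defined by equations that are homogeneous in the $q$ variables and polynomial in a complex parameter vector $s$. Then $\{s:\dim Z_s\le k\}$ is Zariski open.

The derivative of a final state with respect to $\theta$, in the direction $(\Delta,\Gamma)\in\Theta$, is

$$\sum_{t=0}^{T-1}A^{T-1-t}\big(\Delta x(t)+\Gamma u(t)\big). \tag{4}$$

A list of experiments is *regular at $\theta$* if (4) vanishes for all of them only when $(\Delta,\Gamma)=0$. The *pulse* is the experiment with $x(0)=0$, zero input before time $T-1$, and $u(T-1)=(1,\dots,1)^\top$. For the pulse, (4) vanishes exactly when $\Gamma=0$.

**Lemma III.1 (From regularity to uniqueness).** Assume that some experiments with horizons $T_1,\dots,T_{N-1}$ are regular at some $\theta\in\Theta$. Assume also that $T_N=1$, or that $C_{T_N-1}$ generically has rank $n$. Then a dataset with horizons $T_1,\dots,T_N$ generically determines the network.

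*Proof.* Let $F$ map a pair of system matrices to the first $N-1$ final states. Some $p\times p$ minor of the Jacobian of $F|_\Theta$ is a nonzero polynomial in the weights and experiments. Hence, for almost every choice of these experiments, $F|_\Theta$ is an immersion on a dense open set. Fix such a choice.

Every pair with at most $p$ nonzero entries lies in one of finitely many coordinate subspaces $\Theta'$ of dimension $p$. Let $\mathcal Y$ be the union, over all $\Theta'$, of the images of the points where $F|_{\Theta'}$ has rank less than $p$. By (F2), $\dim\mathcal Y<p$. Thus $\Theta\cap F^{-1}(\mathcal Y)$ has empty interior and is null.

Take $\theta$ outside this set. The map $F|_{\Theta'}$ is an immersion at every $\theta'\in\Theta'$ with $F(\theta')=F(\theta)$. These solutions are therefore isolated, and finitely many by (F1). For generic $\theta$, each solution $\theta'\ne\theta$ has a different matrix $[A^{T_N}\ C_{T_N}]$, by (3) or because $T_N=1$. It agrees with the last experiment only if that experiment lies in a proper subspace. The set of failures is semialgebraic, hence measurable, and Fubini's theorem shows that it is null. ∎

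**Theorem III.2 (Fully actuated networks).** Let $G$ be strongly connected and $m=n$. Then $\lceil p/n\rceil+1$ experiments with arbitrary horizons $T_i\ge n$ generically determine the network.

*Proof.* Take $B=I$, and take $A\in\mathcal A$ whose $|E|$ free entries are algebraically independent over $\mathbb Q$. Let $\mathbb K\subset\mathbb R$ be the field they generate.

We first show that the only $A$-invariant subspaces of $\mathbb K^n$ are $0$ and $\mathbb K^n$. The polynomial $\det A$ is irreducible, by a classical argument going back to Frobenius. It is homogeneous of degree one in each row and in each column, so a factorization assigns each row and each column to exactly one factor. Every free entry occurs in $\det A$, because every arc lies on a cycle that loops complete to a permutation. Hence row $v$ and column $w$ go to the same factor whenever $w\to v$ is an arc or a loop. By connectivity, one factor receives all of them.

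A shift of the diagonal variables shows that $\det(zI-A)$ is irreducible as well. By Gauss's lemma it is irreducible in $\mathbb K[z]$, which proves the claim.

Next we choose the experiments. The first is a pulse, which forces $\Gamma=0$. Suppose that the experiments chosen so far are defined over $\mathbb K$, and let $\mathcal L$ be the $\mathbb K$-space of directions $\Delta$ for which all their derivatives vanish. Let $T\ge n$ be the next horizon. Since $B=I$, every $\xi=(x(0),\dots,x(T-1))\in\mathbb K^{nT}$ is a trajectory. The derivative (4) is the bilinear map

$$\Phi(\Delta,\xi)=\sum_{t=0}^{T-1}A^{T-1-t}\Delta x(t).$$

Choose $\xi$ to maximize the dimension $r$ of $\mathcal C=\Phi(\mathcal L,\xi)$. Suppose that $\Phi(\Delta,\xi)=0$ for some nonzero $\Delta\in\mathcal L$. We show that $r=n$.

Arguing as in [12], we claim that $\Phi(\Delta,\xi')\in\mathcal C$ for all $\xi'$. Otherwise, pick a violating $\xi'$ and a basis $\Phi(\Delta_j,\xi)$, $j\le r$, of $\mathcal C$. The $r+1$ vectors $\Phi(\Delta_j,\xi+s\xi')$ and $\Phi(\Delta,\xi')$ are independent at $s=0$, hence also for some nonzero $s\in\mathbb K$. Since $\Phi(\Delta,\xi+s\xi')=s\Phi(\Delta,\xi')$, this contradicts the choice of $\xi$.

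Thus $\mathcal C$ contains $\operatorname{Im}[\Delta\ A\Delta\ \cdots\ A^{n-1}\Delta]$. This subspace is nonzero and $A$-invariant, so $r=n$.

Each new experiment therefore either reduces $\mathcal L$ to zero or lowers its dimension by $n$. Including the pulse, $1+\lceil|E|/n\rceil=\lceil p/n\rceil$ experiments are regular over $\mathbb K$, and hence over $\mathbb R$. Lemma III.1 applies because $B$ is generically invertible and $T_N\ge2$. ∎

By Proposition II.1, this count is optimal to within one experiment. It equals the average in-degree, rounded up, plus two.

## IV. Number of experiments for networks with arbitrary drivers

With few drivers the trajectory can no longer be prescribed, and a different argument is needed. We call $G$ *bidirectional* if $v\to w$ is an arc whenever $w\to v$ is. The weights $A_{vw}$ and $A_{wv}$ remain unrelated. An *edge* is an unordered pair of distinct adjacent nodes. For an integer $a\ge1$, we say that $G$ has *density at most $a$* if every set of $k$ nodes spans at most $ak$ edges.

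One can take $a=1$ for trees and $a=3$ for planar graphs. A graph grown by adding at most $a$ edges with each new node, as in preferential attachment, has density at most $a$. None of these classes has bounded degrees.

Through Theorem IV.4, $G$ is bidirectional with density at most $a$. For zero input, (4) equals $D_T(\Delta)x(0)$, where

$$D_T(\Delta)=\sum_{t=0}^{T-1}A^{T-1-t}\Delta A^t.$$

A direction $\Delta$ is hard to detect when both $\Delta$ and $D_T(\Delta)$ have low rank. The next three lemmas show that there are few such directions.

**Lemma IV.1 (Support of a low-rank direction).** If $\Delta\in\mathcal A$ has rank at most $r$, there is $S\subseteq V$ with $|S|\le20ar$ such that $\Delta_{vw}=0$ for all $v,w\notin S$, and every node outside $S$ has fewer than $2a$ neighbors in $S$.

*Proof.* Take a maximal family of nonzero entries $(v_i,w_i)$, $i\le k$, whose node sets $\{v_i,w_i\}$ are pairwise disjoint. Their union $S_0$ contains an index of every nonzero entry.

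Join $i$ and $j$ if an edge of $G$ connects their node sets. This graph has at most $2ak$ edges, so by Turán's theorem it has an independent set of size at least $k/(4a+1)$. That set selects an invertible diagonal submatrix of $\Delta$. Hence $|S_0|\le2k\le10ar$.

Now repeatedly add any node with at least $2a$ neighbors in the current set. After $\ell$ additions, $2a\ell\le a(|S_0|+\ell)$, so $\ell\le|S_0|$. The final set is $S$. ∎

**Lemma IV.2 (Testing on few rows).** Let $S$ be a finite set, and let $W$ and $P_v$, $v\in S$, be pairwise disjoint finite sets. Put $P=\bigcup_vP_v$, and $\pi(w)=v$ for $w\in P_v$. Let $\lambda_w$, $w\in P\cup W$, be distinct complex numbers. Let $F\subseteq S\times W$ have at most $2a$ positions in each column and at most $3a(|P_v|+1)$ in row $v$.

For every subspace $\mathcal C\subseteq\mathbb C^P$ of dimension at most $r$, there are $R\subseteq P$ and $F_0\subseteq F$ with

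$$|R|\le K,\qquad|F_0|\le3aK,\qquad K=16a^2r+|S|,$$

such that zero is the only matrix $\Delta$ supported on $F\setminus F_0$ that satisfies

$$\Big(\frac{\Delta_{\pi(w)w'}}{\lambda_w-\lambda_{w'}}\Big)_{w\in R}\in\mathcal C|_R\quad\text{for all }w'\in W. \tag{5}$$

*Proof.* Choose $R_0\subseteq P$ to maximize $4a\dim(\mathcal C|_{R_0})-|R_0|$. Comparison with the empty set gives $|R_0|\le4ar$. Put $k_v=4a|R_0\cap P_v|+1$, so that $\sum_vk_v\le K$.

Call $v$ *large* if $|P_v|\ge k_v$, and *small* otherwise. For each large $v$, choose $R_v$ of size $k_v$ with $R_0\cap P_v\subseteq R_v\subseteq P_v$. Let $R$ be the union of $R_0$ and these sets. Then $|R|\le K$.

Call $w'\in W$ *exceptional* if there is a nonzero $\alpha\in\mathbb C^S$, supported on large $v$ with $(v,w')\in F$, such that

$$c_{w'}:=\big(\alpha_{\pi(w)}/(\lambda_w-\lambda_{w'})\big)_{w\in R}\in\mathcal C|_R.$$

We claim that at most $\sum_{v\text{ large}}k_v$ columns are exceptional.

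Fix one vector $c_{w'}$ for each exceptional column. It is nonzero on at least one and at most $2a$ of the blocks $R_v$. Whenever fewer than $k_v$ of the remaining vectors are nonzero on a block $R_v$, discard those vectors. Each block causes a removal at most once, so the claim holds if no vector survives.

Suppose that some survive. Let $\mathcal X$ be their span, let $H$ index the blocks that they meet, and put $R_H=\bigcup_{v\in H}R_v$. For $v\in H$, at least $k_v$ survivors are nonzero on $R_v$. Square Cauchy matrices are invertible, so $\mathcal X|_{R_v}=\mathbb C^{R_v}$. A basis of $\mathcal X$ chosen among the survivors must therefore contain at least $k_v$ vectors that meet $R_v$. Summing over $H$ gives

$$2a\dim\mathcal X\ge|R_H|.$$

The vectors of $\mathcal X$ vanish outside $R_H$, and $|R_0\cap R_H|<|R_H|/(4a)$. Those that also vanish on $R_0$ thus form a space of dimension greater than $|R_H|/(4a)$. Since $\mathcal X\subseteq\mathcal C|_R$,

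$$\dim\mathcal C|_{R_0\cup R_H}>\dim\mathcal C|_{R_0}+|R_H|/(4a).$$

This contradicts the choice of $R_0$ and proves the claim.

Let $F_0$ consist of the positions of $F$ in small rows or exceptional columns. A small row has at most $3ak_v$ positions, so

$$|F_0|\le3a\sum_{v\text{ small}}k_v+2a\sum_{v\text{ large}}k_v\le3aK.$$

If $\Delta$ is supported on $F\setminus F_0$ and satisfies (5), any nonzero column of $\Delta$ is exceptional. But $\Delta$ vanishes on exceptional columns, so $\Delta=0$. ∎

**Lemma IV.3 (Dimension of the low-rank directions).** Let $T\ge n$. For almost every $A\in\mathcal A$ and all $1\le r\le n$, the set

$$\{\Delta\in\mathcal A:\ \operatorname{rank}\Delta\le r,\ \operatorname{rank}D_T(\Delta)\le r\}$$

has dimension at most $788a^3r$.

*Proof.* Fix $r$ and a nonempty set $S$ with $|S|\le20ar$, such that each node of $U=V\setminus S$ has fewer than $2a$ neighbors in $S$. Let $\mathcal A_S$ be the space of complex matrices with the pattern of $G$ that vanish on $U\times U$, and put

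$$Z(A)=\{\Delta\in\mathcal A_S:\operatorname{rank}D_T(\Delta)\le r\}.$$

It suffices to find one complex $A$ with the pattern of $G$ such that $\dim Z(A)\le788a^3r$. By (F3), the bound then holds for almost every real $A$, and it also bounds the real dimension of the real points of $Z(A)$. There are finitely many pairs $(r,S)$, so Lemma IV.1 gives the result. In particular, our choice of $A$ may depend on $S$.

*Step 1: a weakly coupled network.* Let $d_v$ be the number of neighbors of $v\in S$ in $U$, and put $t_v=\max\{0,\lfloor(d_v/a-1)/2\rfloor\}$. Then $d_v\le3a(t_v+1)$. By the density bound, any $X\subseteq S$ has at least $\sum_{v\in X}(d_v/a-1)$ neighbors in $U$. Hall's theorem, applied to the nodes with $t_v>0$, gives pairwise disjoint sets $P_v^+,P_v^-\subseteq U$, each consisting of $t_v$ neighbors of $v$. Put $\pi(w)=v$ for $w\in P_v^+\cup P_v^-$.

Partition $U$ into $U^+$ and $U^-$ with $P_v^\pm\subseteq U^\pm$. Since $|U|\le T-1$, we can choose distinct complex numbers $\lambda_w$ with $\lambda_w^{T-1}=\pm1$ for $w\in U^\pm$. Let $\Lambda$ be diagonal, with these entries on $U$ and zeros on $S$. Let $M$ have ones at the positions $(w,\pi(w))$ and $(\pi(w),w)$, and zeros elsewhere. Take $A_\varepsilon=\Lambda+\varepsilon M$.

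For $A=A_\varepsilon$, $\Delta\in\mathcal A_S$ and $w,w'\in U$,

$$D_T(\Delta)_{ww'}=\varepsilon\,(M\Delta+\Delta M)_{ww'}\sum_{i+j=T-2}\lambda_w^i\lambda_{w'}^j+O(\varepsilon^2).$$

Indeed, the constant term vanishes because $\Delta_{U,U}=0$. In the linear term, the index between $M$ and $\Delta$ lies in $S$, where $\Lambda$ is zero.

Hence the blocks $U^+\times U^-$ and $U^-\times U^+$ of $\varepsilon^{-1}D_T(\Delta)$ are polynomial in $\varepsilon$. At $\varepsilon=0$ they equal $2Y^+(\Delta)$ and $-2Y^-(\Delta)$, where

$$Y^\pm(\Delta)_{ww'}=\frac{\Delta_{\pi(w)w'}+\Delta_{w\pi(w')}}{\lambda_w-\lambda_{w'}},\qquad w\in U^\pm,\ w'\in U^\mp, \tag{6}$$

and a term with undefined $\pi$ is zero. Let $Z_0\subseteq\mathcal A_S$ be the cone on which both matrices (6) have rank at most $r$. By (F3), $\dim Z(A_\varepsilon)\le\dim Z_0$ for some $\varepsilon\ne0$.

*Step 2: the tangent spaces of $Z_0$.* Take an irreducible component of $Z_0$ and a smooth point $\Delta_0$ of it, near which both ranks are constant on the component. Let $\Delta$ be a tangent vector at $\Delta_0$. Then

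$$Y(\Delta)\operatorname{Ker}Y(\Delta_0)\subseteq\operatorname{Im}Y(\Delta_0) \tag{7}$$

for $Y=Y^+$, for $Y=Y^-$, and for their transposes. To see this, take a curve $\Delta(s)$ in the component with velocity $\Delta$. By constancy of the rank, a kernel vector extends smoothly to $\xi(s)$ with $Y(\Delta(s))\xi(s)=0$, and differentiation gives (7).

Let $J\subseteq U^-$ index a column basis of $Y^+(\Delta_0)$, so $|J|\le r$. By (7), every column of $Y^+(\Delta)$ is a combination of its columns in $J$ plus a vector of $\operatorname{Im}Y^+(\Delta_0)$.

Apply Lemma IV.2 with $P_v=P_v^+$, $W=U^-$, $F$ the set of edges between $S$ and $U^-$, and $\mathcal C=(\operatorname{Im}Y^+(\Delta_0))|_P$. Here $K\le36a^2r$. Suppose that $\Delta$ vanishes on $F_0$, on $R\times S$ and on $S\times J$. These sets do not depend on $\Delta$, and they contain at most

$$3aK+2aK+2ar\le182a^3r$$

free positions. On the rows in $R$, the second term in the numerator of (6) is then zero, and so are the columns in $J$. Thus (5) holds, and $\Delta_{S,U^-}=0$.

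The same argument applies to $Y^-$. It applies to the two transposes as well, because $Y^\pm(\Delta)^\top=-Y^\mp(\Delta^\top)$ and $G$ is bidirectional. So at most $728a^3r$ linear conditions force $\Delta_{S,U}=0$ and $\Delta_{U,S}=0$. The remaining block $\Delta_{S,S}$ has at most $(2a+1)|S|\le60a^2r$ free entries. The tangent space therefore has dimension at most $788a^3r$. ∎

**Theorem IV.4 (Size-independent number of experiments).** Let $G$ be bidirectional with density at most $a$, and let the drivers be arbitrary. Each of the following datasets generically determines the network:

1. $800a^3$ experiments of horizon $1$ and $800a^3$ experiments of horizon $T$, for any $T\ge n$;
2. if $G$ is connected, $3200a^3$ experiments with arbitrary horizons $T_i\ge2n$.

*Proof.* Fix $A$ as in Lemma IV.3, and let $q=788a^3$. Use one pulse of horizon $1$, which forces $\Gamma=0$. Add $q$ zero-input experiments of horizon $1$ and $q$ of horizon $T$, whose initial states are the columns of $X,X'\in\mathbb R^{n\times q}$. This list is regular unless some $\Delta\in\mathcal A$ of unit norm satisfies

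$$\Delta X=0,\qquad D_T(\Delta)X'=0. \tag{8}$$

Let $r\ge1$ be the larger of the ranks of $\Delta$ and $D_T(\Delta)$. The unit-norm directions with a given $r$ form a set of dimension at most $qr-1$. For each of them, (8) imposes at least $qr$ independent linear conditions on $(X,X')$. By (F1), the pairs $(X,X')$ that admit such a direction have dimension at most $2nq-1$. A regular list therefore exists. Lemma III.1, with one more experiment of horizon $1$, proves the first claim.

For the second, take $T=n$ and choose $\theta$ to be controllable as well. Consider an experiment of the regular list, with initial state $x$, input $u$ and horizon $\tau\le n$. Choose an $n$-step input $\bar u$ with $C_n\bar u=x$. Replace the experiment by two that start at zero. One applies zeros followed by $\bar u$. The other applies zeros, then $\bar u$, then $u$. Both fit in any horizon of at least $2n$.

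If $y_1$ and $y_2$ are the derivatives of their final states, the derivative of the original final state is $y_2-A^\tau y_1$. The new list of $4q+2$ experiments is thus regular, and Lemma III.1 applies with one more. ∎

For instance, $1600$ experiments generically determine every minimum-energy control of a bidirectional tree, whatever its size and degrees. We have not optimized the constants. The next result shows what can go wrong outside the assumptions.

**Proposition IV.5 (An obstruction with few drivers).** Let $h\in V$, and let $Q\subseteq V\setminus\{h\}$ contain no driver. Assume that every in-neighbor of a node of $Q$ is an in-neighbor of $h$, and that every node of $Q$ has an arc to every out-neighbor of $h$, loops included. If $\theta$ is controllable, every dataset with $2N<|Q|$ is ambiguous.

*Proof.* Choose $\delta\ne0$ supported on $Q$ and orthogonal to the $2N$ recorded states. The matrix $L=I+e_h\delta^\top$ fixes these states, satisfies $LB=B$, and has inverse $I-e_h\delta^\top$. The two assumptions give

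$$LAL^{-1}=A+e_h\delta^\top A-\big(Ae_h+(\delta^\top Ae_h)e_h\big)\delta^\top\in\mathcal A.$$

The pair $(LAL^{-1},B)$ has trajectories $Lx_i(t)$, so it reproduces the data. It differs from $\theta$ because $LC_n\ne C_n$. ∎

**Remark 1 (Role of the assumptions).** Attach a long bidirectional path to a node $g$ of a clique on $2a+1$ nodes, and let $g$ be the only driver. Take $h\ne g$ in the clique, and let $Q$ be its other $2a-1$ nodes. This graph has density at most $a$ and requires at least $a$ experiments, although its average in-degree is close to three. So the density in Theorem IV.4 cannot be replaced by the average degree.

Next, take nodes $g,h$ and a set $Q$ of $n-2$ further nodes. Besides the loops, include the arcs $g\leftrightarrow h$, and $g\leftrightarrow w$ and $w\to h$ for all $w\in Q$. This graph is strongly connected with density at most $2$, but is not bidirectional. With $g$ as the only driver it requires at least $(n-2)/2$ experiments. With full actuation, six suffice by Theorem III.2. □

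## V. Closed-form expressions from heterogeneous horizons

The previous theorems establish uniqueness, but leave a system of polynomial equations to be solved. We now assume that the graph and the drivers are known. Let $k(v)$ be the number of free entries in row $v$ of $[A\ B]$. We make the following assumption.

**(A1)** There are integers $\kappa\ge1$ and $k_0\ge2\kappa$ with this property. Call $v$ a *hub* if $k(v)>k_0$. Each hub $v$ has a set $P_v$ of at least $k(v)/\kappa$ out-neighbors that are not hubs, and these sets are pairwise disjoint.

Put $H_1=V$, and $H_\tau=\{v:k(v)>\max(k_0,\kappa\tau)\}$ for $\tau=2,4,8,\dots$. Collect $N_1=k_0$ experiments of horizon $1$, and $N_\tau=2\kappa$ experiments of each further horizon $\tau$ with $H_\tau\ne\emptyset$.

We process the horizons in increasing order. At horizon $\tau$, the rows outside $H=H_\tau$ have already been found. Let $(A_0,B_0)$ contain these rows, and zeros in the rows of $H$. Then

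$$x(t+1)=A_0x(t)+B_0u(t)+E_Hx_H(t+1). \tag{9}$$

With $\mathcal R_\tau=[E_H\ A_0E_H\ \cdots\ A_0^{\tau-1}E_H]$, compute for each experiment

$$\begin{bmatrix}x_H(\tau)\\ \vdots\\ x_H(1)\end{bmatrix}=\mathcal R_\tau^\dagger\Big(x(\tau)-A_0^\tau x(0)-\sum_{t=0}^{\tau-1}A_0^{\tau-1-t}B_0u(t)\Big), \tag{10}$$

and obtain the remaining unmeasured states from (9).

For $v\in H_\tau\setminus H_{2\tau}$, let $Z_v\in\mathbb R^{k(v)\times\tau N_\tau}$ collect the state and input coordinates that act on $v$, over these experiments and all $t<\tau$. Let the row vector $y_v$ collect the corresponding values $x_v(t+1)$. Compute the free entries of row $v$ as

$$\theta_v=y_vZ_v^\dagger. \tag{11}$$

**Theorem V.1 (Closed-form reconstruction).** Under (A1), expressions (9)–(11) generically return $(A,B)$, and hence all controls (2). They use at most $k_0+2\kappa\log_2n$ experiments and a number of arithmetic operations polynomial in $n$ and $k_0$.

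*Proof.* If $\tau\ge2$ and $v\in H_\tau$, then $\tau<k(v)/\kappa\le|P_v|\le n$. This gives the number of experiments. By induction on $\tau$, the expressions are exact if every $\mathcal R_\tau$ has full column rank and every $Z_v$, formed from the true states, has full row rank. These matrices are polynomial in the weights and experiments. It suffices to verify each rank condition at one point.

We have $\mathcal R_1=I$. For $\tau\ge2$, take $Ae_v=\sum_{w\in P_v}e_w$ for $v\in H_\tau$, and $Ae_w=w\,e_w$ for $w$ in these sets $P_v$. Set all other columns to zero. Then $A_0=A$, and $A^te_v=\sum_{w\in P_v}w^{t-1}e_w$ for $t\ge1$. Since $|P_v|>\tau$, the Vandermonde determinant shows that $e_v,\dots,A^{\tau-1}e_v$ are independent. Different hubs give disjoint supports, so $\mathcal R_\tau$ has full column rank.

For $v\in H_\tau\setminus H_{2\tau}$ we have $k(v)\le\tau N_\tau$. Take $A=\operatorname{diag}(1,\dots,n)$ and $B=0$. Split the in-neighbors of $v$ into $N_\tau$ possibly empty groups of size at most $\tau$, and start each experiment at the indicator vector of one group. The state rows of $Z_v$ form Vandermonde blocks and are independent. The input row, if there is one, is arbitrary and can be chosen outside their span. ∎

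Assumption (A1) holds in a standard model of scale-free networks [17]. Fix $\gamma>2$ and $\omega>0$, and put $\omega_v=\omega(n/v)^{1/(\gamma-1)}$ and $\Omega=\sum_v\omega_v$. Independently for each pair $v\ne w$, include both arcs between $v$ and $w$ with probability $\min\{1,\omega_v\omega_w/\Omega\}$. Then add all loops.

**Corollary V.2 (Power-law networks).** For large $n$, the following holds with probability at least $1-2/n$ over the graph, for every set of drivers. Expressions (9)–(11) generically recover $(A,B)$ from $O(\log n)$ experiments, while every unambiguous one-step dataset has at least $c\,n^{1/(\gamma-1)}$ experiments. The constant $c>0$ and the implied constant depend only on $\gamma$ and $\omega$.

*Proof.* We have $n\omega\le\Omega\le\beta n\omega$ with $\beta=(\gamma-1)/(\gamma-2)$. The number of neighbors of $v$ is a sum of independent indicators with mean at most $\omega_v$. By Chernoff's bound, with probability at least $1-1/n$,

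$$k(v)\le2\omega_v+2\ln n+2\quad\text{for all }v. \tag{12}$$

The nodes $w>n/2$ have $\omega\le\omega_w\le2\omega$, and for large $n$ their edge probabilities are at most $1/2$. For $v\le n/2$, let $P_v$ consist of the nodes $w>n/2$ whose only neighbor of index at most $n/2$ is $v$. These sets are disjoint. For fixed $v$, the events $w\in P_v$ are independent, each with probability at least $e^{-4\omega}\omega_v\omega/\Omega$. Thus $\mathbb E|P_v|\ge\eta\omega_v$, where $\eta=e^{-4\omega}/(2\beta)$. By Chernoff's bound again, with probability at least $1-1/n$,

$$|P_v|\ge\eta\omega_v/2\quad\text{whenever }\omega_v\ge(16/\eta)\ln n. \tag{13}$$

Take $\kappa=\lceil6/\eta\rceil$ and $k_0=\lceil(48/\eta)\ln n\rceil$. For large $n$, (12) shows that every hub has $\omega_v\ge(16/\eta)\ln n$, $v\le n/2$ and $k(v)\le3\omega_v$. Then (13) gives (A1), and Theorem V.1 applies. Finally, $d\ge|P_1|\ge\eta\omega_1/2$, and Proposition II.1 gives the lower bound. ∎

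**Remark 2 (Numerical properties).** Generically, all pseudoinverses in (10) and (11) are taken at matrices of full rank, so the reconstructed weights are locally Lipschitz in the data. We do not bound the Lipschitz constant. It may be very large when $\mathcal R_\tau$ or $Z_v$ is poorly conditioned, although Example 1 shows that the benefit of long horizons can coexist with good conditioning. □

## VI. Conclusion

We have shown that long endpoint experiments can determine the minimum-energy controls of a generic sparse network with far fewer exact state measurements than one-step data require. The number of experiments is set by the average degree for strongly connected, fully actuated networks. It is bounded in terms of the densest subgraph for bidirectional networks with any drivers. For known graphs satisfying (A1), heterogeneous horizons reduce the computation to linear algebra.

Open problems include closing the gap between $a$ and $a^3$ in Section IV, finding efficient algorithms under the assumptions of Theorems III.2 and IV.4, and characterizing the networks for which the savings persist under noise.

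## References

[1] G. Baggio and F. Pasqualetti, "Learning minimum-energy controls from heterogeneous data," arXiv:2006.10895, 2020.

[2] G. Baggio, V. Katewa, and F. Pasqualetti, "Data-driven minimum-energy controls for linear systems," *IEEE Control Systems Letters*, vol. 3, 2019.

[3] G. Baggio, D. S. Bassett, and F. Pasqualetti, "Data-driven control of complex networks," *Nature Communications*, vol. 12, 2021.

[4] H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, "Data informativity: a new perspective on data-driven analysis and control," *IEEE Transactions on Automatic Control*, vol. 65, 2020.

[5] Y. Zhang, W. Xu, Y. Feng, K. Huang, and K. You, "Weak and strong data informativity with structural priors for system analysis," arXiv:2610.38459, 2026.

[6] M. T. Angulo, J. A. Moreno, A.-L. Barabási, and Y.-Y. Liu, "Fundamental limitations of network reconstruction," arXiv:1508.03559, 2015.

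[7] N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco, and C. Musco, "Fixed-sparsity matrix approximation from matrix-vector products," arXiv:2402.09379, 2024.

[8] C. Musco and I. Ramesh, "Nearly instance optimal sparse matrix approximation from matrix-vector products," arXiv:2606.12179, 2026.

[9] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *Journal of Nonlinear Science*, vol. 12, 2002.

[10] L. Gong, "Identification and recovery of linear dynamics from partial trajectories," arXiv:2610.04455, 2026.

[11] S. Ganguli, D. Huh, and H. Sompolinsky, "Memory traces in dynamical systems," *Proceedings of the National Academy of Sciences*, vol. 105, 2008.

[12] H. Flanders, "On spaces of linear transformations with bounded rank," *Journal of the London Mathematical Society*, vol. 37, 1962.

[13] A. C. Antoulas and B. D. O. Anderson, "On the scalar rational interpolation problem," *IMA Journal of Mathematical Control and Information*, vol. 3, 1986.

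[14] C.-T. Lin, "Structural controllability," *IEEE Transactions on Automatic Control*, vol. 19, 1974.

[15] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[16] J. Harris, *Algebraic Geometry: A First Course*. Springer, 1992.

[17] F. Chung and L. Lu, "The average distances in random graphs with given expected degrees," *Proceedings of the National Academy of Sciences*, vol. 99, 2002.
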